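\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\erf}[1]{Eq.~\eqref{#1}}

\begin{document}

\title{The Minimal Work to Run a Quantum Computation Accurately\\
with a Finite Bath Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal work needed to run a classical computation on a re-usable computer is
$k_BT$ times the drop in Shannon entropy. For a quantum computation, i.e., a quantum
channel, the drop in von Neumann entropy is only a lower bound. I show that no
computable expression can take its place, even approximately. The setting is a computer
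that receives uniformly random inputs one at a time, must be accurate on every possible
input, and has a memory and a heat bath of arbitrarily large but finite dimension. As the
allowed error goes to zero, the minimal work per use of an $n$-qubit channel lies between
$0$ and $n\,k_BT\ln 2$. First, for any Turing machine $M$ and all large $n$, I construct
a unital $n$-qubit channel that leaves almost every classical input unchanged. If $M$
halts, the channel can be run exactly with no work. If $M$ does not halt, running it with
error at most $2^{-4n}$ takes at least $(n-n^{3/4})\,k_BT\ln 2$ per use. Next I deduce
that every computable lower bound on the work misses almost the whole range for some
channels, and that the work per qubit can approximate any upper semicomputable function
with values in $[0,1]$, such as normalized Kolmogorov complexity. Finally I show that some
channels cost nothing with an infinite bath, although with any finite bath they cost
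almost as much as erasing all $n$ qubits.
\end{abstract}

\maketitle

Landauer's analysis of bit erasure~\cite{landauer,bennett} raised the hope that the
thermodynamic cost of any computation could be read off from its logical description.
For classical computers this hope has been realized. A noisy map $\pi$, applied to inputs
with distribution $p$, can be run with expected work arbitrarily close to
$k_BT[S(p)-S(\pi p)]$, and with no less~\cite{maroney,wolpert}.
Wolpert~\cite{wolpert} stressed two features of this result. The computer implements $\pi$
on every input, whichever distribution it was designed for. And if the computer is re-used,
its physical details drop out, so that minimal work becomes a subject for computer science.
For universal Turing machines, which have infinitely many states, this leads to expressions
involving Kolmogorov complexity and halting probabilities~\cite{wolpert,kw}. For a
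computation on finitely many bits, though, the cost is just a difference of two entropies.

The quantum version of a noisy map is a channel $\Phi$. For an input state $\rho$, the
expected work is again at least
\begin{equation}
k_BT\,[S(\rho)-S(\Phi(\rho))],
\label{eq:landauer}
\end{equation}
where $S$ is now von Neumann entropy~\cite{reeb}. Entropy differences also give the cost
when many copies of $\Phi$ are run together in one batch~\cite{fbb,faist26}. However
Bedingham and Maroney showed that a single run of a channel in general costs more than
\erf{eq:landauer}, and they left the attainable cost as an open problem~\cite{bm}. More
recently, Alexander calculated the up-front work needed for certain extreme
channels~\cite{alexander}. Closest to the present paper, Douglas expressed the resources
needed to serve inputs one at a time through an infimum over environments of unbounded
dimension, leaving the computability of that infimum unsettled~\cite{douglas}. So what
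formula should replace \erf{eq:landauer}?

In this paper I show that for finite baths and small enough error, there is no computable
one. The minimal work for an $n$-qubit channel on uniformly random inputs lies between
zero and the cost of erasing $n$ bits. I prove that it is undecidable whether it is zero or
at least the cost of erasing $n-n^{3/4}$ bits. This remains true if an error of $2^{-4n}$ is
allowed. To leading order, then, no algorithm has a better worst-case error than the one
that ignores the channel and guesses the midpoint of the range.

The source of the undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji,
Natarajan, Vidick, Wright and Yuen~\cite{mip}. That theorem refutes Connes' embedding
conjecture, which Haagerup and Musat had tied to channels implemented with a maximally mixed
environment~\cite{hm}. Those results suggest that some uncomputable excess over
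\erf{eq:landauer} should exist, but they give no control over its size. To make the excess
fill the whole range, I construct a channel whose input-output behavior forces any
implementation to apply a long, prescribed sequence of operations to its environment. The
inputs that enforce this are a vanishing fraction of all inputs. I choose the sequences
using ideas from the theory of expander graphs~\cite{bats,tashma,jmrw}.

I then draw three consequences in the same setting. They concern attempts to strengthen the
second law, the role of Kolmogorov complexity, and the idealization of a bath as infinite.

\medskip
\noindent\emph{Problem setup} ---
Entropies are in nats. I write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator,
Hilbert--Schmidt and trace norms, and $\E$ for a uniform average. The \textbf{processor}
consists of $n$ qubits, with state space $A=\C^d$, $d=2^n$, and a degenerate Hamiltonian.
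A \textbf{computation} is a channel $\Phi$ on $A$. It is \textbf{unital} if $\Phi(I)=I$,
and \textbf{rational} if the entries of its Choi matrix lie in $\mathbb{Q}(i)$. The
\textbf{error} of a channel $\Phi'$ meant to implement $\Phi$ is
$\frac12\|\Phi'-\Phi\|_\diamond$. This is the largest trace distance between their outputs
over all inputs, including inputs entangled with a reference.

A \textbf{computer} has a memory in some initial state $\omega$, and an initially
independent bath in a Gibbs state at temperature $T$. Together these form the
\textbf{environment} $E$. Both are finite-dimensional, but their dimensions and
Hamiltonians are up to the designer. The computer runs for some number $N$ of cycles. In
cycle $t$ the user loads a fresh, uniformly random bit string, i.e., the state $I/d$. Then
a unitary $U_t$ acts on $A\otimes E$, and the output is removed for good.

If $\tau_{t-1}$ is the state of $E$ before cycle $t$, that cycle implements the channel
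$\rho\mapsto\tr_E[U_t(\rho\otimes\tau_{t-1})U_t^\dagger]$. I require each of these channels
to have error at most $\epsilon$. For the computer to be re-usable, I also require the
marginal state of the memory to be $\omega$ after the last cycle. The expected work then
equals the expected energy gained by the bath. Let $W_\epsilon(\Phi)$ be the infimum of the
work per cycle over all such computers and all $N$. The \textbf{minimal work} is
$W(\Phi)=\lim_{\epsilon\downarrow0}W_\epsilon(\Phi)$.

These rules favor the designer. There is no limit on time or circuit size, and a clock is
free. The memory may be quantum, may persist between cycles, and may end up correlated with
the outputs.

Following~\cite{douglas}, call a unitary $U$ on $A\otimes E$ together with a state $\tau$ of
a finite-dimensional $E$ a \textbf{collision}. Its \textbf{gain} is $S(\tau')-S(\tau)$,
where $\tau'=\tr_A[U(I/d\otimes\tau)U^\dagger]$. Let $g_\epsilon(\Phi)$ be the infimum of
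the gain over collisions that implement $\Phi$ with error at most $\epsilon$. Standard
arguments give
\begin{equation}
W_\epsilon(\Phi)\ge k_BT\,g_\epsilon(\Phi)\ge0,\qquad
W(\Phi)=k_BT\lim_{\epsilon\downarrow0}g_\epsilon(\Phi),
\label{eq:gain}
\end{equation}
and, for every $n$-qubit channel,
\begin{equation}
0\le W(\Phi)\le n\,k_BT\ln2 .
\label{eq:range}
\end{equation}
(All proofs are in the Supplementary Material (SM).) For a unital channel and our user,
\erf{eq:landauer} equals zero.

\medskip
\noindent\emph{Work and the halting problem} ---
The main result is that the two ends of the range in \erf{eq:range} cannot be told apart.

\smallskip
\noindent\textbf{Theorem.} \emph{From any Turing machine $M$ one can compute an integer
$n_0$ and, for each $n\ge n_0$, a rational unital channel $\Phi_{M,n}$ on $n$ qubits with
the following properties. The channel fixes all but a fraction $2^{-n^{2/3}}$ of the
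computational basis states. If $M$ halts on the empty input, then some computer implements
$\Phi_{M,n}$ with no error and no work, so that}
\begin{equation}
W(\Phi_{M,n})=0 .
\label{eq:halt}
\end{equation}
\emph{If $M$ does not halt, then for $\epsilon=2^{-4n}$,}
\begin{equation}
W(\Phi_{M,n})\;\ge\;W_\epsilon(\Phi_{M,n})\;\ge\;(n-n^{3/4})\,k_BT\ln2 .
\label{eq:nohalt}
\end{equation}

Our user supplies only classical bit strings, and almost always gets the same string back.
Yet if $M$ does not halt, the computer dissipates nearly as much as if it erased the string.
That cost comes from having to be correct for other users, who might supply superpositions.

Two of the restrictions are unavoidable. A unital channel of any dimension can be run with
error $\epsilon$ for work of order $k_BT\ln(1/\epsilon)$~\cite{fdor,fbb}, so a cost
proportional to $n$ requires an error exponentially small in $n$. Also, if arbitrarily many
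inputs can be held and processed together, the cost per copy of a unital channel goes to
zero~\cite{fbb}. On the other hand, I have not optimized the exponents $4$ and $3/4$, and
$n_0$ is enormous.

\medskip
\noindent\emph{Overview of the construction} ---
There are four steps.

\noindent\emph{I ---} From $M$ I compute a finite alphabet $\LL$, a rational number
$\delta\in(0,1)$, and finitely many homogeneous linear equations in the products
$u_s^\dagger u_{s'}$ with $s\ne s'\in\LL$. A family of isometries $u_s:H\to H'$ between
finite-dimensional spaces is \textbf{admissible} if it obeys those equations. If $M$ halts,
there is an admissible family of unitaries with $\tr(u_s^\dagger u_{s'})=0$ for $s\neq s'$.
If $M$ does not halt, then every admissible family obeys
\begin{equation}
\big\|\E_s\,u_s\xi u_s^\dagger\big\|_2\le(1-\delta)\,\|\xi\|_2
\qquad\text{for all operators $\xi$ on $H$.}
\label{eq:gap}
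\end{equation}
In that case, applying $u_s$ to an environment always leaves it with a little information
about $s$, whatever its size and state.

\noindent\emph{II ---} Next I turn a little information into almost complete information.
Given operators $f_s$ on one space and a word $w=s_1\cdots s_t$, write
$f_w=f_{s_t}\cdots f_{s_1}$. For large $n$, I compute a list of words $w_1,\dots,w_Z$ of a
common length $\ell=O(n)$ such that
\begin{equation}
Z\le2^{\,n-n^{0.7}/2},\qquad
\big\|\E_z f_{w_z}\big\|^2\le2^{-n+2n^{0.7}} .
\label{eq:amp}
\end{equation}
The second bound holds for all contractions $f_s$ on a Hilbert space with
$\|\E_sf_s\|\le1-\delta$.

\noindent\emph{III ---} Then I build a channel that forces the computer to apply these
words. Let $\PP$ be the set of proper prefixes of the $w_z$, including the empty word
$\varnothing$. Put $\LL_+=\LL\cup\{\varnothing\}$ and $\NN=\{ws:w\in\PP,\ s\in\LL_+\}$.
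There are three kinds of basis input. Almost all are \textbf{data} inputs $x$, each carrying
an index $z(x)\in\{1,\dots,Z\}$. There is one \textbf{probe} input for each $v\in\NN$.
There is one \textbf{check} input $(j,w)$ for each equation $j$ to be enforced and each
$w\in\PP$. Given operators $G_v$, $v\in\NN$, with a common domain and target, define
\begin{equation}
\begin{aligned}
V[G]\ket{x}&=\ket{x}\otimes G_{w_{z(x)}},\qquad\qquad V[G]\ket{v}=\ket{v}\otimes G_v,\\
V[G]\ket{j,w}&=\sum_{s\in\LL_+}\ket{j}\otimes
\Big(\Lambda_j\ket{s}\otimes P\ket{w}+\Lambda_0\ket{s}\otimes(I-P)\ket{w}\Big)\otimes G_{ws}.
\end{aligned}
\label{eq:V}
\end{equation}
Here $P$ projects onto the uniform superposition of $\PP$, and the matrices $\Lambda_j$
encode the equations. On the span of these inputs, $\Phi_{M,n}$ is obtained by taking the
$G_v$ to be orthonormal vectors and tracing them out.

\noindent\emph{IV ---} Finally, any accurate collision is close to some $V[G]$. Since a
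collision preserves inner products, the check inputs force $G_{ws}\approx u_sG_w$ for a
single admissible family $u_s$. This requires equations for every \emph{pair} of prefixes.
The projector $P$ imposes all of them with a number of inputs that is only linear in
$|\PP|$, which is why the bound reaches $n$ bits rather than $n/2$. If $M$ halts, the $u_s$
can be unitaries on a maximally mixed bath, which learns nothing. Otherwise
Eqs.~\eqref{eq:gap} and~\eqref{eq:amp} show that the environment learns nearly $n$ bits
about the input in every cycle.

\medskip
\noindent\emph{Computable versions of the second law} ---
By the theorem, for no $c>0$ can an algorithm estimate $W(\Phi)$ to within
$(\frac12-c)\,n\,k_BT\ln2$ for all rational unital channels. By \erf{eq:range}, guessing the
midpoint achieves $c=0$. The theorem also shows that the cost $\kappa$ of~\cite{douglas} is
uncomputable.

One might still hope for a good lower bound. Let $B(\Phi)\le W(\Phi)$ be any bound that is
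valid for all rational unital channels and is computable, or even just lower
semicomputable. Then for every large $n$ there is such a channel on $n$ qubits with
\begin{equation}
B(\Phi)\le0,\qquad W(\Phi)\ge(n-n^{3/4})\,k_BT\ln2 .
\label{eq:laws}
\end{equation}
So on some channels, any such strengthening of \erf{eq:landauer} detects none of a nearly
maximal cost.

\medskip
\noindent\emph{Kolmogorov complexity as work} ---
Let $f$ be a function from bit strings to $[0,1]$. Then $f$ is upper semicomputable if and
only if there is an algorithm which, given a string $\sigma$ and a rational $c>0$, outputs
an $n\geq1$ and a rational unital $n$-qubit channel $\Phi$ with
\begin{equation}
\left|\frac{W(\Phi)}{n\,k_BT\ln2}-f(\sigma)\right|\le c .
\label{eq:universal}
\end{equation}
For example, $f(\sigma)$ can be the Kolmogorov complexity per bit of $\sigma$, capped at
$1$. It can also be one minus the halting probability of a universal prefix machine.
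In~\cite{wolpert} such quantities enter through the infinite state space of a Turing
machine. Here they are approximated by the work per qubit of finite channels, whose matrices
can be written down in full.

\medskip
\noindent\emph{Implications for infinite baths} ---
It is common to treat a large bath as infinite. The infinite analog of a degenerate bath in
equilibrium is a von Neumann algebra $\mathcal{M}$ with a faithful normal tracial state
$\tr_{\mathcal M}$ and trivial dynamics. Such a bath absorbs no energy. There is a
non-halting machine $M$ such that for every $n\ge n_0$,
\begin{equation}
\Phi_{M,n}(\rho)=(\mathrm{id}\otimes\tr_{\mathcal M})\big[U(\rho\otimes I)U^\dagger\big]
\label{eq:infinite}
\end{equation}
for some such $\mathcal M$ and some unitary $d\times d$ matrix $U$ over $\mathcal{M}$. That
is, these channels are factorizable~\cite{hm}.

It follows from~\cite{hm,mip} that some factorizable channels cannot be approximated using
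finite maximally mixed baths. \erf{eq:nohalt} shows how large the thermodynamic discrepancy
can be. With an infinite bath these computations are exact and free. With any finite bath
and memory, running them with error at most $2^{-4n}$ costs almost $k_BT\ln2$ per qubit.

\newpage
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}

Throughout, the constants in $O(\cdot)$ and the thresholds in ``for large $n$'' depend only
on $M$ and can be computed from it. The integer $n_0$ is the largest of these finitely many
thresholds. Nothing depends on the dimension of the environment.

\section{Derivation of Eqs.~\ref{eq:gain} and~\ref{eq:range} of main text}

Let $\gamma$ and $\gamma'$ be the initial and final states of the bath. Since $\gamma$ is a
Gibbs state, the energy gained by the bath, divided by $k_BT$, is
$S(\gamma')-S(\gamma)+D(\gamma'\|\gamma)$, where $D$ is relative entropy. We have
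$S(\tau_0)=S(\omega)+S(\gamma)$. Since the memory is restored, we also have
$S(\tau_N)\le S(\omega)+S(\gamma')$. So the total work, divided by $k_BT$, is at least
\[
S(\tau_N)-S(\tau_0)=\sum_{t=1}^N\big[S(\tau_t)-S(\tau_{t-1})\big]\ge Ng_\epsilon(\Phi).
\]
Every gain is non-negative, because unitarity and subadditivity give
$\ln d+S(\tau)\le\ln d+S(\tau')$.

For the converse, take a collision with error at most $\epsilon$, and let
$\epsilon'>\epsilon$. Replace $\tau$ by a full-rank state $\omega$ so close to it that the
error is at most $\epsilon'$ and the gain changes as little as desired. Use this system as
the memory, and let $\omega'$ be its state after the collision. Restore it as
in~\cite{reeb}, by swapping it in turn with $m$ bath systems whose Gibbs states are
$\omega_j=\omega'+(j/m)(\omega-\omega')$, $j=1,\dots,m$. The memory ends in the state
$\omega$. With $\omega_0=\omega'$, the bath gains energy
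\[
k_BT\sum_{j=1}^m\tr[(\omega_j-\omega_{j-1})\ln\omega_j]
\;\longrightarrow\;k_BT[S(\omega')-S(\omega)]\qquad(m\to\infty).
\]
Hence $W_{\epsilon'}\le k_BTg_\epsilon$, which completes the proof of \erf{eq:gain}.

Every channel on $\C^d$ is a finite mixture of extreme channels, and each of those has at
most $d$ Kraus operators~\cite{choi}. Each therefore has an exact collision with a pure
environment and gain at most $\ln d$. Take the direct sum of these collisions, with the
states weighted as in the mixture. It implements the mixture, and its gain is the weighted
average of their gains. So $g_0\le\ln d$, which gives \erf{eq:range}.

\section{Derivation of Eq.~\ref{eq:gap} of main text}

In a two-player game, call a tuple $(x,y,a,b)$ \textbf{forbidden} if the questions $(x,y)$
have positive probability and the answers $(a,b)$ lose. I use the main theorem
of~\cite{mip} in the following form.

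\smallskip
\noindent\emph{From $M$ one can compute a finite two-player game with these properties. If
$M$ halts, there are projective measurements $\{P^x_a\}_a$ and $\{Q^y_b\}_b$ on a common
nonzero finite-dimensional space with $P^x_aQ^y_b=0$ for every forbidden tuple. If $M$ does
not halt, no finite-dimensional entangled strategy wins with probability greater than
$1/2$.}
\smallskip

\noindent(In the halting case, \cite{mip} provides a perfect strategy that is projective
and consistent. Restricting its measurements to the support of one player's reduced state
gives the form above.)

\emph{The equations.} Introduce a vertex for each pair $(x,a)$ of the first player, a
separate vertex for each pair $(y,b)$ of the second, and one spare vertex for each forbidden
tuple. A \textbf{context} is any of the following sets: all vertices $(x,a)$ with a given
$x$; all vertices $(y,b)$ with a given $y$; or the vertices $(x,a)$ and $(y,b)$ of a
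forbidden tuple together with its spare vertex.

The letters of $\LL$ are the triples $(c,\zeta,e)$, where $c$ is a context,
$\zeta\in\{\pm1,\pm i\}^c$ and $e\in\{0,1\}$. A family of isometries $u_s:H\to H'$ is
admissible if there are operators $p_v$ on $H$, one for each vertex, such that
\begin{equation}
C_{c,\zeta}\equiv u_{c,\zeta,0}^\dagger u_{c,\zeta,1}=\sum_{v\in c}\zeta_vp_v
\qquad\text{for all }c,\zeta .
\label{eq:adm}
\end{equation}
Eliminating the $p_v$ by linear algebra gives an equivalent finite system of homogeneous
linear equations for the $C_{c,\zeta}$. Splitting each into Hermitian and anti-Hermitian
parts puts the system in the form
\begin{equation}
\sum_{s,s'}\alpha_{ss'}u_s^\dagger u_{s'}=0,
\label{eq:alpha}
\end{equation}
where $\alpha$ ranges over finitely many Hermitian matrices over $\mathbb Q(i)$ with zero
diagonal.

\emph{The halting case.} Assign $P^x_a$, $Q^y_b$ and $I-P^x_a-Q^y_b$ to the three kinds of
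vertex. This gives projectors $\pi_v$ that sum to $I$ on every context. Let the unitaries
$h_{c,\zeta}$ be distinct powers of a cyclic shift, so that they are orthogonal under the
trace. Put
\begin{equation}
u_{c,\zeta,0}=h_{c,\zeta}\otimes I\otimes I,\qquad
u_{c,\zeta,1}=h_{c,\zeta}\otimes\operatorname{diag}(1,-1)\otimes\sum_{v\in c}\zeta_v\pi_v .
\label{eq:honest}
\end{equation}
These are unitaries, and they are pairwise orthogonal under the trace. They satisfy
\erf{eq:adm} with $p_v=I\otimes\operatorname{diag}(1,-1)\otimes\pi_v$.

\emph{The non-halting case.} I turn an almost invariant operator into a strategy, as is
standard for synchronous games (see, e.g.,~\cite{vidick}). Let $a_0$ bound the number of
answers of each player, and put $\eta=1/(25a_0^2)$. Take an admissible family and an
operator $\xi$ with $\|\xi\|_2=1$. The operators $\xi_s=u_s\xi u_s^\dagger$ are unit vectors
for the Hilbert--Schmidt inner product. With $C=C_{c,\zeta}$,
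\[
\langle\xi_{c,\zeta,1},\xi_{c,\zeta,0}\rangle=\langle C\xi,\xi C\rangle
=\langle\xi C^\dagger,C^\dagger\xi\rangle .
\]
Suppose that this has real part at least $1-\eta$ for all $c$ and $\zeta$. Since $C$ is a
contraction, each of $\|C\xi\|_2$, $\|\xi C\|_2$ and $\|C^\dagger\xi\|_2$ is then at least
$1-\eta$, and
\[
\|C\xi-\xi C\|_2^2\le2\eta,\qquad
\|(I-C^\dagger C)\xi\|_2^2\le1-\|C\xi\|_2^2\le2\eta .
\]
For distinct $v,v'\in c$, averaging over $\zeta$ gives
\[
p_v=\E_\zeta\,\bar\zeta_vC,\qquad
p_v^\dagger p_{v'}=\E_\zeta\,\zeta_v\bar\zeta_{v'}(C^\dagger C-I),\qquad
\sum_{v\in c}p_vp_v^\dagger=\E_\zeta\,CC^\dagger\le I .
\]
Therefore $\|p_v\|\le1$, and
\begin{equation}
\|p_v^\dagger\xi p_{v'}\|_2\le\|p_v^\dagger p_{v'}\xi\|_2+\|\xi p_{v'}-p_{v'}\xi\|_2
\le2\sqrt{2\eta}.
\label{eq:conflict}
\end{equation}

Let the players share the state $\sum_{i,j}\xi_{ij}\ket{i}\ket{j}$. The first player uses
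the effects $p_{x,a}p_{x,a}^\dagger$, and the second uses $(p_{y,b}p_{y,b}^\dagger)^{\mathsf T}$.
Each completes the measurement with a failure outcome, on which an arbitrary answer is
given. The failure probabilities are $1-\E_\zeta\|C^\dagger\xi\|_2^2$ and
$1-\E_\zeta\|\xi C\|_2^2$, each at most $2\eta$. The outcome $(a,b)$ has probability
$\|p_{x,a}^\dagger\xi p_{y,b}\|_2^2$. For a forbidden tuple this is at most $8\eta$, by
\erf{eq:conflict}. So the players lose with probability at most
$4\eta+8a_0^2\eta\le12/25$, which is impossible when $M$ does not halt.

Hence two of the unit vectors $\xi_s$ have an inner product with real part below $1-\eta$.
It follows that $\|\E_s\xi_s\|_2^2\le1-2\eta/|\LL|^2$. This gives \erf{eq:gap} with
$\delta=\eta/|\LL|^2$.

\section{Derivation of Eq.~\ref{eq:amp} of main text}

Amplification of this kind is due to Jeronimo, Mittal, Roy and Wigderson~\cite{jmrw},
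building on~\cite{bats,tashma}. I need explicit error terms but not an efficient
construction, so a short version of their argument suffices.

Set
\[
r=\lceil n^{1/3}\rceil,\qquad \lambda=2^{-r},\qquad q=\lceil r/\delta\rceil,\qquad
m=\Big\lfloor\frac{n-n^{0.7}}{2r^2}\Big\rfloor .
\]
Call an element $y\in\LL^q$ a \textbf{block}. Then
$\|\E_yf_y\|\le(1-\delta)^q\le\lambda$. Identify $\LL$ with a cyclic group, and let
$\mathcal B=(\LL^q)^r$ be the abelian group of $r$-tuples of blocks.

Let $D=\lceil4\lambda^{-2}\ln(4|\mathcal B|)\rceil$. Choose $c_1,\dots,c_D\in\mathcal B$ so
that every nontrivial character of $\mathcal B$ has average at most $\lambda$ in modulus
over this list. Such a list exists. Indeed, for a random list, Hoeffding's inequality applied
to real and imaginary parts shows that a given character fails with probability at most
$4e^{-D\lambda^2/4}\le1/|\mathcal B|$. A good list can be found by exhaustive search.

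An index $z$ consists of a starting point $b\in\mathcal B$ and a sequence of $mr$ elements of
$\{1,\dots,D\}$. The word $w_z$ is written in $m$ rounds of $r$ steps. In step $j$ of a
round, append the block $b_j$ of the current $b$, and then add to $b$ the element $c_i$ named
by the next entry $i$ of the sequence. Thus $\ell=mrq=O(n)$ and $Z=|\mathcal B|D^{mr}$. Now
$\log_2|\mathcal B|=O(r^2)$, $\log_2D=2r+O(\log r)$ and $m=O(n^{1/3})$. So
\[
\log_2Z=2mr^2+O(n^{2/3}\log n)\le n-n^{0.7}/2
\]
for large $n$.

To bound the average of $f_{w_z}$, consider functions $F$ from $\mathcal B$ to the Hilbert
space on which the $f_s$ act, with squared norm $\E_b\|F(b)\|^2$. Define the contractions
\[
(\mathsf V_jF)(b)=f_{b_j}F(b),\qquad
(\mathsf AF)(b)=\E_iF(b-c_i),\qquad
(\mathsf PF)(b)=\E_{b'}F(b').
\]
By the choice of the $c_i$, $\|\mathsf A-\mathsf P\|\le\lambda$. One round is described by
$\mathsf R=\mathsf A\mathsf V_r\cdots\mathsf A\mathsf V_1$, and $\mathsf P\mathsf R^m$ acts
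on constant functions as $\E_zf_{w_z}$.

For $1\le i<j\le r$,
\begin{equation}
\|\mathsf P\mathsf V_j\mathsf A\mathsf V_{j-1}\cdots\mathsf A\mathsf V_{i+1}\mathsf P\|
\le\lambda^{j-i}.
\label{eq:middle}
\end{equation}
To see this, fix the increments used by the factors $\mathsf A$. The $j-i$ blocks that get
applied are then distinct coordinates of a uniform $b$, each shifted by a constant. So they
are independent and uniform, and the operator acts on constants as $(\E_yf_y)^{j-i}$.

Now write each $\mathsf A$ in $\mathsf R$ as $\mathsf P+(\mathsf A-\mathsf P)$ and expand.
The $r+1$ terms with at most one $\mathsf P$ each have norm at most $\lambda^{r-1}$. Group
the other terms by the positions $i<j$ of their first and last $\mathsf P$. The sum of such
a group contains the operator in \erf{eq:middle}, together with $r-1-(j-i)$ factors
$\mathsf A-\mathsf P$. So it too has norm at most $\lambda^{r-1}$. For $r\ge2$ this gives
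$\|\mathsf R\|\le r^2\lambda^{r-1}$. Hence
\[
-\log_2\|\E_zf_{w_z}\|^2\ge2m\,[r(r-1)-2\log_2r]=n-n^{0.7}-O(n^{2/3}),
\]
which is at least $n-2n^{0.7}$ for large $n$.

\section{Derivation of Eq.~\ref{eq:halt} of main text}

\emph{The equations to be enforced.} Let $k=|\LL_+|$. Extend the matrices in \erf{eq:alpha}
by zeros to $\LL_+\times\LL_+$, and add to them the matrices
$\ket s\bra s-\ket\varnothing\bra\varnothing$ for $s\in\LL$. From this list choose a basis
$\alpha_1,\dots,\alpha_J$ of its real span, and rescale by rational numbers so that
$\|\alpha_j\|\le1$. Each $\alpha_j$ is traceless and has no entry joining $\varnothing$ to a
letter. Put $\alpha_0=0$.

For $j=0,\dots,J$, choose a $4k\times k$ matrix $\Lambda_j$ over $\mathbb Q(i)$ with
\[
\Lambda_j^\dagger\Lambda_j=(I+\alpha_j)/k .
\]
To find one, take an $LDL^\dagger$ factorization of the right side and write each diagonal
entry as a sum of four rational squares.

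\emph{The inputs.} Reserve $|\NN|$ basis states of $A$ for the probes. Reserve $4kJ|\PP|$
more to span a copy of $\C^J\otimes\C^{4k}\otimes\C^{\PP}$. The check input $\ket{j,w}$ is
the state $\ket j\otimes\ket1\otimes\ket w$ of that copy. From the remaining basis states,
take the largest possible multiple of $Z$ as data inputs, and give each index $z$ to equally
many of them. We have $|\PP|\le\ell Z$ and $|\PP|\le|\NN|\le k|\PP|$. So by \erf{eq:amp}, for
large $n$ the number of basis states that are not data is
\begin{equation}
O(nZ)\le\mu d,\qquad\text{where }\mu\equiv2^{-n^{2/3}} .
\label{eq:mu}
\end{equation}
Let $A_0$ be the span of the data, probe and check inputs, and let $A_1\ne0$ be its
orthogonal complement. Write $I_0$ and $I_1$ for the associated projectors.

\emph{The channel.} \erf{eq:V} has the form $V[G]=\sum_{v\in\NN}K_v\otimes G_v$, for fixed
rational matrices $K_v:A_0\to A$. The operator $V[G]^\dagger V[G]$ is block diagonal. It has
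one block of the form $G_v^\dagger G_v$ for each data input and each probe, and one block
for each $j$. We have $P(I-P)=0$, and every entry of $P$ is $1/|\PP|$. So the $(w,w')$ entry
of block $j$ is
\begin{equation}
\frac{\delta_{ww'}}{k}\sum_{s\in\LL_+}G_{ws}^\dagger G_{ws}+\frac{R_j(w,w')}{k|\PP|},
\qquad
R_j(w,w')\equiv\sum_{s,s'\in\LL_+}(\alpha_j)_{ss'}G_{ws}^\dagger G_{w's'} .
\label{eq:gram}
\end{equation}
If the $G_v$ are orthonormal vectors, then $R_j(w,w')=\delta_{ww'}\tr\alpha_j=0$, so $V[G]$
is an isometry. Hence $\Psi(\rho)=\sum_vK_v\rho K_v^\dagger$ is a channel from $A_0$ to $A$.

The operator $\Psi(I_0)$ is the identity on data and probe states. Its only other nonzero
blocks are
$\ket j\bra j\otimes[\Lambda_j\Lambda_j^\dagger\otimes P+\Lambda_0\Lambda_0^\dagger\otimes(I-P)]$,
which have norm at most $2/k$. So $\Psi(I_0)\le I$, and we can define
\begin{equation}
\Phi_{M,n}(\rho)=\Psi(I_0\rho I_0)+\tr(I_1\rho)\,\frac{I-\Psi(I_0)}{\dim A_1}.
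\label{eq:Phi}
\end{equation}
This is a rational unital channel, and it fixes every data state. Its construction does not
require knowing whether $M$ halts.

\emph{An implementation that needs no work.} Suppose that $M$ halts. Write $u_s^0$ for the
unitaries in \erf{eq:honest}, and $H_0$ for the space they act on. On
$H=\C^{\ell+1}\otimes H_0^{\otimes(\ell+1)}$ put
\[
u_s=\sum_{t\in\mathbb Z/(\ell+1)}\ket{t+1}\bra t\otimes(u_s^0\text{ acting on factor }t).
\]
These unitaries again satisfy \erf{eq:alpha}. Moreover $\tr(u_v^\dagger u_{v'})=0$ for
distinct words $v,v'$ of length at most $\ell$. If the lengths differ, this is because the
first register is shifted. If they are equal, the trace is a sum of products over the tensor
factors, and each product contains $\tr(u_s^{0\dagger}u_{s'}^0)$ for some $s\ne s'$.

Take $G_v=u_v$, with $u_\varnothing=I$. Then
$R_j(w,w')=u_w^\dagger\big[\sum_{s,s'}(\alpha_j)_{ss'}u_s^\dagger u_{s'}\big]u_{w'}=0$.
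So $V[G]$ is an isometry from $A_0\otimes H$ to $A\otimes H$. Extend it to a unitary $U'$ on
$A\otimes H$, and let $H$ start maximally mixed. By the orthogonality of the words, the
resulting channel agrees with $\Psi$ on inputs supported in $A_0$. It is unital, so it sends
$I_1$ to $I-\Psi(I_0)$.

Before $U'$, apply the unitary $I_0\oplus(\pm X)$, where the sign and the Weyl operator $X$
on $A_1$ are read from another maximally mixed register. This maps $\rho$ to
$I_0\rho I_0+\tr(I_1\rho)I_1/\dim A_1$. So the two steps together implement \erf{eq:Phi}
exactly.

The environment is maximally mixed, so it is the Gibbs state of a bath with zero
Hamiltonian. No memory is used, and the bath gains no energy. (For our user the bath is even
returned to its initial state.) Together with $W_\epsilon\ge0$, this proves \erf{eq:halt}.

\section{Derivation of Eq.~\ref{eq:nohalt} of main text}

Suppose that $M$ does not halt. Let $(U,\tau)$ be any collision whose channel $\Phi'$
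implements $\Phi=\Phi_{M,n}$ with error at most $\epsilon=d^{-4}$. By \erf{eq:gain}, it
suffices to show that its gain is at least $(n-n^{3/4})\ln2$.

\emph{Step 1: the collision is close to some $V[G]$.} Use the probe inputs to define
contractions $G_v=(\bra v\otimes I)U(\ket v\otimes I)$ on $E$. For each data, probe or check
input $a$, put $\Delta_a=(U-V[G])(\ket a\otimes I)$. I claim that
\begin{equation}
\|\Delta_a\sqrt\tau\|_2^2\le2(k+1)\epsilon .
\label{eq:Delta}
\end{equation}

Let $\NN_a$ be the set of words $v$ with $K_v\ket a\ne0$. It has at most $k$ elements.
Introduce a reference system with orthonormal basis $\{*\}\cup\NN_a$, and define
\[
\ket\psi=\ket a\ket*+\sum_{v\in\NN_a}\ket v\ket v,\qquad
Y=I\otimes\bra*-\sum_{v\in\NN_a}K_v\ket a\bra v\otimes\bra v .
\]
Then $\langle\psi|\psi\rangle\le k+1$ and $\|Y\|^2\le1+\sum_v\|K_v\ket a\|^2=2$. Also
$\Delta_a=YU\ket\psi$, with identity factors suppressed. So the left side of
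\erf{eq:Delta} equals $\tr[Y^\dagger Y(\Phi'\otimes\mathrm{id})(\ket\psi\bra\psi)]$. The same
expression with $\Phi$ in place of $\Phi'$ is zero. Indeed $K_{v'}\ket v=\delta_{vv'}\ket v$
for probes, so $Y(K_{v'}\otimes I)\ket\psi=0$ for every $v'\in\NN$. The bound on the error now
gives \erf{eq:Delta}.

\emph{Step 2: the equations hold approximately, in operator norm.} This step and the next use
a spectral cutoff and a completion of a Gram matrix, as in Sec.~4 of~\cite{douglas}. Here
the completion is done on a $k\times k$ block matrix, so its constant does not grow with $n$.

Let $\Gamma=\sum_a\Delta_a^\dagger\Delta_a$, summed over the probe and check inputs. There
are at most $\mu d$ of them, by \erf{eq:mu}. Let $\Pi$ be the spectral projector of $\Gamma$
for the interval $[0,d^{-3}]$, and let $E_0$ be its range. Then
\begin{equation}
\tr[\tau(I-\Pi)]\le d^3\tr(\tau\Gamma)\le d^3\cdot\mu d\cdot2(k+1)\epsilon=O(\mu).
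\label{eq:cut}
\end{equation}
For each of these inputs $\|\Delta_a\Pi\|\le d^{-3/2}$. So on their span, tensored with
$E_0$, we have $\|U-V[G]\|\le\sqrt{\mu d}\,d^{-3/2}\le1/d$. Since $U$ is an isometry, the
compression of $V[G]^\dagger V[G]$ to that subspace is within $3/d$ of the identity.

The probe blocks show that each $G_v^\dagger G_v$, compressed to $E_0$, is within $3/d$ of
the identity. Hence so is the block-diagonal operator given by the first term in
\erf{eq:gram}. For $s\in\LL_+$ define $X_s:\C^\PP\otimes E_0\to E$ by
$X_s(\ket w\otimes\phi)=G_{ws}\phi$. The check blocks then give
\begin{equation}
\|R_j\|\le\frac{6k|\PP|}{d}=O(\mu),\qquad\text{where }
R_j\equiv\sum_{s,s'}(\alpha_j)_{ss'}X_s^\dagger X_{s'} .
\label{eq:Rsmall}
\end{equation}

\emph{Step 3: an exactly admissible family.} The $\alpha_j$ are linearly independent over
the reals. So there are Hermitian $k\times k$ matrices $\beta_1,\dots,\beta_J$, depending
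only on $M$, with $\sum_{s,s'}(\alpha_j)_{ss'}(\beta_{j'})_{ss'}=\delta_{jj'}$. The block
matrix $\Theta=-\sum_j\beta_j\otimes R_j$ is Hermitian, and by \erf{eq:Rsmall} its norm is
$O(\mu)$.

Since $\Theta+\|\Theta\|I$ is positive, its blocks can be written as $F_s^\dagger F_{s'}$.
Here the $F_s$ map $\C^\PP\otimes E_0$ into some finite-dimensional space $E'$, and
$\|F_s\|=O(\sqrt\mu)$. Let $\hat X_s\phi=X_s\phi\oplus F_s\phi\in E\oplus E'$. Then for
every $j$,
\[
\sum_{s,s'}(\alpha_j)_{ss'}\hat X_s^\dagger\hat X_{s'}=R_j-R_j+\|\Theta\|\tr(\alpha_j)\,I=0 .
\]
The same equation holds for every matrix in the span of the $\alpha_j$.

In particular $\hat X_s^\dagger\hat X_s=\hat X_\varnothing^\dagger\hat X_\varnothing$ for
each letter $s$. So the rule $u_s\hat X_\varnothing=\hat X_s$ defines an isometry $u_s$ from
the range $H$ of $\hat X_\varnothing$ into $E\oplus E'$. The remaining equations say that
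these isometries satisfy \erf{eq:alpha}. So they are admissible, and they obey \erf{eq:gap}.

Extend each $u_s$ by zero on $H^\perp$. The maps $f_s(\xi)=u_s\xi u_s^\dagger$ are
contractions on the Hilbert--Schmidt operators of $E\oplus E'$. They depend only on the
compression of $\xi$ to $H$, so $\|\E_sf_s\|\le1-\delta$. Thus \erf{eq:amp} applies to them.

We also have $\|u_sX_\varnothing-X_s\|\le\|F_\varnothing\|+\|F_s\|$. So
$\|(u_sG_w-G_{ws})\Pi\|=O(\sqrt\mu)$ for all $w\in\PP$ and $s\in\LL$. Define the contractions
$\tilde G_z=u_{w_z}G_\varnothing\Pi$. Adding the errors along the $\ell=O(n)$ letters of
$w_z$ gives
\begin{equation}
\|\tilde G_z-G_{w_z}\Pi\|=O(\nu),\qquad\text{where }\nu\equiv n\sqrt\mu .
\label{eq:word}
\end{equation}
Note that $n\nu\to0$.

\emph{Step 4: the environment learns the input.} For a basis state $a$ of $A$, let $\tau_a$
be the final state of $E$ on input $a$. Let $x$ be a data input, and $z=z(x)$. By
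Eqs.~\eqref{eq:Delta}, \eqref{eq:cut} and~\eqref{eq:word},
\[
\big\|U(\ket x\otimes\sqrt\tau)-\ket x\otimes\tilde G_z\sqrt\tau\big\|_2=O(\nu).
\]
Both operators have Hilbert--Schmidt norm at most $1$. Hence
$\|\tau_x-\tilde G_z\tau\tilde G_z^\dagger\|_1=O(\nu)$.

Put $\xi_z=\tilde G_z\sqrt\tau\,\tilde G_z^\dagger\ge0$. The operator
\[
\tilde G_z\tau\tilde G_z^\dagger-\xi_z^2
=\tilde G_z\sqrt\tau\,(I-\tilde G_z^\dagger\tilde G_z)\sqrt\tau\,\tilde G_z^\dagger
\]
is positive, and its trace is at most $1-\tr(\tilde G_z\tau\tilde G_z^\dagger)=O(\nu)$. So
the states $\sigma_z=\xi_z^2/\tr\xi_z^2$ satisfy
\begin{equation}
\|\sigma_{z(x)}-\tau_x\|_1=O(\nu),
\label{eq:close}
\end{equation}
and $\sqrt{\sigma_z}\le2\xi_z$ for large $n$. Moreover
$\xi_z=f_{w_z}(G_\varnothing\Pi\sqrt\tau\,\Pi G_\varnothing^\dagger)$, where the argument has
Hilbert--Schmidt norm at most $1$. That norm is monotone on positive operators, so
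\erf{eq:amp} gives
\begin{equation}
\|\E_z\sqrt{\sigma_z}\|_2^2\le4\|\E_z\xi_z\|_2^2\le4\cdot2^{-n+2n^{0.7}} .
\label{eq:small}
\end{equation}

Let $\bar\sigma=\E_z\sigma_z$. I use the standard inequality
$D(\rho\|\sigma)\ge-2\ln\tr(\sqrt\rho\sqrt\sigma)$, then convexity of $-\ln$, and then the
Cauchy--Schwarz inequality:
\[
S(\bar\sigma)-\E_zS(\sigma_z)=\E_zD(\sigma_z\|\bar\sigma)
\ge-2\ln\tr\big(\E_z\sqrt{\sigma_z}\,\sqrt{\bar\sigma}\big)
\ge-\ln\|\E_z\sqrt{\sigma_z}\|_2^2 .
\]
The left side is the mutual information between a uniform data label $x$ and a system in the
state $\sigma_{z(x)}$.

Now use the continuity of conditional entropy~\cite{winter}. If two states are at trace
distance at most $t$ and the first subsystem has dimension at most $d$, then the entropies of
that subsystem conditioned on the second differ by at most $2t\ln d+2\ln2$. By
\erf{eq:close}, replacing $\sigma_{z(x)}$ by $\tau_x$ therefore changes the mutual
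information by $O(1)$. With \erf{eq:small}, this gives
\begin{equation}
\chi\equiv S(\E_x\tau_x)-\E_xS(\tau_x)\ge(n-2n^{0.7})\ln2-O(1),
\label{eq:chi}
\end{equation}
where the averages are over data inputs.

\emph{Step 5: the gain.} On a basis input $a$, the joint final state has entropy $S(\tau)$.
Subadditivity gives $S(\tau_a)\ge S(\tau)-S(\Phi'(\ket a\bra a))$. The last entropy is always
at most $\ln d$. For a data input it is at most $\epsilon\ln d+\ln2=O(1)$, because the output
is within $\epsilon$ of a pure state.

Let $p\ge1-\mu$ be the fraction of basis states that are data. The final state $\tau'$ is the
average of $\tau_a$ over all basis states. So by concavity of the entropy,
\[
S(\tau')-S(\tau)\ge p\,[\chi-O(1)]-(1-p)\ln d\ge\chi-O(1),
\]
where I used $\chi\le\ln d$ and $\mu\ln d=O(1)$. By \erf{eq:chi}, this is at least
$(n-n^{3/4})\ln2$ for large $n$. This proves \erf{eq:nohalt}, and with it the theorem.

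\emph{The cost $\kappa$.} By Theorem~3.1 of~\cite{douglas}, $\kappa(\Phi)$ is defined as
$\lim_{\epsilon\downarrow0}g_\epsilon(\Phi)$ is, except that the gain of each collision is
maximized over input states and measured in bits. So $\kappa(\Phi_{M,n})\ge n-n^{3/4}$ if $M$
does not halt. If $M$ halts then $\kappa(\Phi_{M,n})=0$, since the entropy of a maximally
mixed environment cannot increase.

\section{Derivation of Eq.~\ref{eq:laws} of main text}

Since $B$ is lower semicomputable, the channels with $B(\Phi)>0$ can be enumerated. By
Kleene's recursion theorem there is a machine $M$ that does the following. It computes its
own channels $\Phi_{M,n}$, searches over all $n\ge n_0$ in parallel for one with
$B(\Phi_{M,n})>0$, and halts if it finds one.

If $M$ halted, \erf{eq:halt} would give $0<B(\Phi_{M,n})\le W(\Phi_{M,n})=0$ for some $n$. So
$M$ does not halt. Therefore $B(\Phi_{M,n})\le0$ for all $n\ge n_0$, while \erf{eq:nohalt}
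holds for all those $n$.

\section{Derivation of Eq.~\ref{eq:universal} of main text}

Let $\Phi_1,\dots,\Phi_{2^q}$ be rational unital channels on $n$ qubits. Let $\Phi$ be the
channel on $q+n$ qubits that measures the first $q$ qubits in the computational basis and,
on outcome $i$, applies $\Phi_i$ to the rest. It is rational and unital. I claim that
\begin{equation}
\big|g_\epsilon(\Phi)-\E_i\,g_\epsilon(\Phi_i)\big|\le q\ln2 .
\label{eq:sum}
\end{equation}

For the upper bound, take a collision for each $\Phi_i$, each with its own environment. Copy
$i$ into a blank $q$-qubit register, and run the $i$th collision. The error is at most the
largest of the individual errors. The gain is $q\ln2$ plus the average of the individual
gains.

For the lower bound, take a collision $(U,\tau)$ for $\Phi$ with error at most $\epsilon$.
Let $\tau_i'$ be the final state of its environment when the first $q$ qubits start in
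$\ket i$ and the rest are maximally mixed. Counting those $q$ qubits as part of the
environment gives a collision for $\Phi_i$ with error at most $\epsilon$. By subadditivity
its gain is at most $S(\tau_i')-S(\tau)+q\ln2$. Averaging over $i$ and using
$S(\tau')\ge\E_iS(\tau_i')$ proves \erf{eq:sum}.

Now let $f$ be upper semicomputable. From $\sigma$ and $i$ we can compute a machine $M_i$
that halts if and only if $f(\sigma)<i2^{-q}$. The fraction of $M_1,\dots,M_{2^q}$ that do
not halt is within $2^{-q}$ of $f(\sigma)$. Take $\Phi_i=\Phi_{M_i,n}$, with $n$ above all of
their thresholds. By Eqs.~\eqref{eq:gain}--\eqref{eq:nohalt} and~\eqref{eq:sum},
\[
\left|\frac{W(\Phi)}{(n+q)\,k_BT\ln2}-f(\sigma)\right|\le2^{-q}+n^{-1/4}+\frac{2q}{n}.
\]
Choosing first $q$ and then $n$ large enough gives \erf{eq:universal}.

For the converse I use a result of Douglas (\cite{douglas}, Sec.~3 and Corollary~4.3). For a
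fixed channel and a fixed full-rank input, the infimum of the gain over collisions with error
at most $\epsilon$ tends, as $\epsilon\downarrow0$, to its infimum over exact collisions.
Thus $W=k_BTg_0$.

For rational $\Phi$, the exact collisions of a given dimension form a semialgebraic set
defined over $\mathbb Q$. Its points with algebraic coordinates are dense in it, and they can
be enumerated. The gain is a computable continuous function on this set. So $W/k_BT$ is upper
semicomputable. If an algorithm achieves \erf{eq:universal}, then $f(\sigma)$ is the infimum
over rational $c>0$ of $W(\Phi)/(n\,k_BT\ln2)+c$. Hence $f$ is upper semicomputable too.

\section{Derivation of Eq.~\ref{eq:infinite} of main text}

Call $M$ \textbf{tracially solvable} if some von Neumann algebra with a faithful normal
tracial state contains projectors $\pi_v$ that sum to $I$ on every context of $M$. Every
halting machine is tracially solvable.

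The machines that are not tracially solvable can be enumerated, by the tracial form of the
argument in~\cite{npa}. For each $m$, ask for a normalized tracial linear functional on
polynomials of degree at most $2m$ in self-adjoint variables $\pi_v$. Require it to be
non-negative on Hermitian squares, and to vanish on the multiples of $\pi_v^2-\pi_v$ and of
$\sum_{v\in c}\pi_v-I$ within that degree. This is a finite semialgebraic question, so it is
decidable. If $M$ is tracially solvable, the answer is yes for every $m$. Conversely, suppose
the answer is yes for every $m$. The values on monomials are bounded by $1$, so a
subsequence of the functionals converges pointwise to a tracial state. Its GNS
representation shows that $M$ is tracially solvable.

The non-halting machines cannot be enumerated. So some non-halting $M$ is tracially solvable.

For this $M$, repeat the construction that led to \erf{eq:halt}, starting from
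\erf{eq:honest} with these projectors and using normalized traces. It involves only finite
tensor products of the algebra with itself and with matrix algebras. So it takes place in a
von Neumann algebra $\mathcal M$ with a faithful normal tracial state. Finite dimensionality
was used only to extend $V[G]$ to a unitary. Here $V[G]$ is a partial isometry in the finite
von Neumann algebra of $d\times d$ matrices over $\mathcal M$. In a finite von Neumann
algebra, equivalent projectors have equivalent complements, so $V[G]$ again extends to a
unitary. This proves \erf{eq:infinite}. Since $M$ does not halt, the same channels obey
\erf{eq:nohalt}.

\end{document}
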